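\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\LO}{\mathsf{L}^{\star}}

\begin{document}

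\title{On the Number of Labels Needed to Learn a Sanitizer: An Occam's Razor for Worst-Case Inference Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sanitizer that is learned from labeled data should hide the private variable from every adversary. The usual route to such a guarantee is to estimate the leakage, which can take a number of labels exponential in the dimension. We show that, in the worst case over private variables, the number of labels needed is governed instead by the amount of information needed to specify the sanitizer. We consider any known distribution of the raw data, any family of admissible sanitizers, and bounded private variables. Leakage is the reduction in the adversary's mean square error, which equals the $\chi^2$-divergence privacy metric for a balanced binary variable. Suppose that an oracle who knows the joint distribution can keep the leakage of every private variable below $\eta$ by making a choice of $b\ge1$ nats. We construct a randomized learner whose expected leakage from $n$ labels is at most $\frac{\pi}{2}\eta+20(b/n)^{1/4}$. The factor $\pi/2$ is optimal, and conversely every learner yields an oracle with $b=n\log 2$. The bound is free of the dimension and holds even when the leakage cannot be estimated from any number of labels. For finite families and an unknown data distribution, the guarantee persists given unlabeled samples in proportion to $b$ plus the $\chi^2$-information between the raw and released data. This linear dependence on the $\chi^2$-information cannot be improved in general when labels are few.
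\end{abstract}

\begin{IEEEkeywords}
Inference privacy, $\chi^2$-divergence, probabilistic information privacy, sample complexity, Occam's razor.
\end{IEEEkeywords}

\section{Introduction}\label{sect:intro}

Data that are shared for one purpose often reveal something else. Inference privacy \cite{CalFaw} addresses this risk by passing the raw data $X$ through a randomized map, the sanitizer, whose output $Y$ should be useful and yet say little about a private variable $S$. The classical theory assumes that the designer knows the joint distribution of $S$ and $X$. In applications, the designer has a sample in which $S$ has been labeled. Labels are costly, because each one discloses the very attribute that is to be protected. The adversary, on the other hand, may have far more data and may use any attack. How many labels does the designer need in order to be safe against such an adversary?

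\subsection{Guarantees for Learned Sanitizers}

Adversarial training \cite{Hua} tunes a sanitizer against one attack model. Wang and Tay \cite{WanTay} observed that the resulting protection can deteriorate when that model is changed. They proved that a bound on the $\chi^2$-divergence between $p_{S,Y}$ and $p_Sp_Y$ implies probabilistic information privacy (IP), which holds against all attacks, and they proposed to train a sanitizer against a neural estimate of this divergence. Their estimate is consistent for a fixed distribution under realizability and compactness assumptions. They give no finite-sample guarantee for the trained sanitizer, and they leave fundamental trade-off bounds as a question for future work.

The general finite-sample guarantees that we know of also proceed by estimating the leakage. Diaz \emph{et al.} \cite{Dia} bound the error uniformly over sanitizers by a quantity of order $\sqrt{|\mathcal S||\calX|/n}$, where $n$ is the number of labeled samples. For a binary attribute, Gitiaux and Rangwala \cite{GitRan} replace the alphabet size by a $\chi^2$-information between $X$ and $Y$. Jovanovi\'c \emph{et al.} \cite{Jov} obtain certificates by restricting $Y$ to a small finite set. For an informative release of high-dimensional data, all of these quantities are exponential in the dimension, and the closely related problem of estimating the entropy of $Y$ does require exponentially many samples \cite{Gol}. The label cost of linear erasure against linear probes is studied in \cite{Lab}. At the other extreme, one can use no labels at all and bound the maximal correlation between $X$ and $Y$ \cite{MakFaw,LiElG}. This protects all private variables at once, but it cannot adapt to the one at hand.

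In supervised learning there is a simple principle, Occam's razor \cite{Blu,McA}: a rule that takes $b$ bits to specify can be learned from about $b$ examples, in any dimension. Its proof compares empirical and true risks. That proof is not available here, because leakage is a supremum over all attacks and can be impossible to estimate even for a single sanitizer.

\subsection{Contributions}

We show that Occam's razor nevertheless holds for inference privacy, in the worst case over private variables and up to a sharp constant. The private variable is bounded, and leakage is the reduction in the adversary's mean square error. For a balanced binary variable this is the $\chi^2$-divergence privacy metric. We compare two designers who both know the distribution of $X$. A \emph{learner} sees $n$ labeled samples. An \emph{oracle} knows the joint distribution exactly, but its choice of sanitizer may carry only $b$ nats about it. Let $\LL(n)$ and $\LO(b)$ be their minimax expected leakages. Our results are the following.
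\begin{itemize}
\item For every distribution of $X$, every family of admissible sanitizers, and all $n,b\ge1$,
\begin{align*}
\LO(n\log2)\le\LL(n)\le\frac{\pi}{2}\,\LO(b)+20\Big(\frac bn\Big)^{1/4}
\end{align*}
(Theorem~\ref{thm:main}). No dimension, alphabet size or complexity of the adversary appears. For a binary private variable, this gives a finite-sample guarantee of probabilistic IP (Corollary~\ref{cor:ip}).

\item The factor $\pi/2$ cannot be lowered, and the worst case over private variables cannot be replaced by a comparison for each one separately. In the example that shows this, no number of labels suffices to estimate the leakage (Theorem~\ref{thm:sharp}).

\item Suppose that the distribution of $X$ is unknown, the family has $e^b$ members, and each has $\chi^2$-information at most $M$ between $X$ and $Y$. At any fixed accuracy, $O(b)$ labels and $O(b+M)$ unlabeled samples give the same guarantee (Theorem~\ref{thm:pool}). Thus the term that dominates the earlier bounds can be paid entirely in unlabeled data. In general, $\Omega(M)$ samples are necessary unless $\Omega(\sqrt M)$ of them are labeled (Theorem~\ref{thm:poollower}).
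\end{itemize}
These are statistical results. We make no claim of computational efficiency, or that the exponent $1/4$ is optimal.

The proof uses several ideas from other areas. The constant $\pi/2$ is that of the positive semidefinite Grothendieck inequality \cite{Rie,Nes,AloNao}, and Lemma~\ref{lem:round} is a form of its Gaussian rounding that also controls the mean. The use of concentration against a choice of bounded information is as in \cite{RusZou}. The fact that observations remove the large eigenvalues of a posterior covariance underlies pinning and localization arguments \cite{Mon,Eld}. Charging the excess loss of a decision to progress in estimation, through a minimax problem in each round, follows \cite{LatGyo,Fos}.

Section~\ref{sect:model} defines learners and oracles. Section~\ref{sect:main} states the main result and its consequences. Section~\ref{sect:alg} constructs the learner, Section~\ref{sect:pool} treats an unknown data distribution, and Section~\ref{sect:conclusion} concludes.

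\emph{Notations:} The spaces $\calX$ and $\calY$ are standard Borel, and $P$ is the distribution of $X$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(P)$, and $\E f$ for $\E[f(X)]$. The operator $z\otimes z$ maps $f$ to $\ip zf z$. The symbols $\preceq$ and $\|\cdot\|_{\HS}$ denote the semidefinite order and the Hilbert--Schmidt norm. The standard normal distribution function is $\Phi$, $[k]=\{1,\dots,k\}$, and logarithms are natural.

\section{Learners and Oracles}\label{sect:model}

Fix $P$ and a jointly measurable family $(K_\theta)_{\theta\in\Theta}$ of channels from $\calX$ to $\calY$. These are the \emph{admissible} sanitizers, and utility enters only through the choice of this family. For instance, $\Theta$ may consist of the weight vectors of a noisy neural encoder whose reconstruction error is below a given level.

\subsection{Definition of Leakage}

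A \emph{secret} is an arbitrary conditional distribution of a private variable $S\in[-1,1]$ given $X$. Its regression function $f(x)=\E[S\mid X=x]$ belongs to $\calF=\{f\in L^2:|f|\le1\}$. Every $f\in\calF$ arises from a \emph{binary} secret, that is, one with $S\in\{-1,1\}$. The output $Y$ of $K_\theta$ satisfies the Markov chain $S-X-Y$.

\begin{Definition}[Leakage]
The leakage of the sanitizer $\theta$ on a secret with regression function $f$ is
\begin{align*}
\ell(\theta,f)=\Var(S)-\inf_{\psi}\E\big[(S-\psi(Y))^2\big]=\Var\big(\E[f(X)\mid Y]\big),
\end{align*}
where the infimum is over all measurable attacks $\psi:\calY\to\mathbb R$.
\end{Definition}

This is the estimation-theoretic view of privacy taken in \cite{WanVo}. The attack may depend on the sanitizer and on the true distribution. For a nonconstant binary secret, a direct computation gives
\begin{align}\label{eq:chi}
\chi^2(p_{S,Y}\,\|\,p_Sp_Y)=\frac{\ell(\theta,f)}{\Var(S)},
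\end{align}
so the two quantities agree when $S$ is balanced. Since centering and conditional expectation are linear contractions, there is an operator $A_\theta$ on $L^2$ with
\begin{align}\label{eq:op}
\ell(\theta,f)=\ip f{A_\theta f},\qquad 0\preceq A_\theta\preceq I.
\end{align}
We use \eqref{eq:op} to define $\ell(\theta,f)$ for all $f\in L^2$. If $\theta$ is drawn from a distribution $Q$ independently of $(S,X)$ and is published along with $Y$, the leakage is $\E_{\theta\sim Q}\,\ell(\theta,f)$. We call this \emph{time-sharing}.

\subsection{Two Kinds of Designers}

\begin{Definition}[Learner]
A learner with $n$ labels knows $P$ and the family. It receives $n$ independent copies of $(S,X)$ and outputs a possibly randomized $\hat\theta\in\Theta$. We let
\begin{align*}
\LL(n)=\inf_{\text{learners}}\ \sup_{\text{secrets}}\ \E\,\ell(\hat\theta,f).
\end{align*}
\end{Definition}

\begin{Definition}[Oracle]
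An oracle with $b$ nats consists of a reference distribution $R$ on $\Theta$ and, for every $f\in\calF$, a distribution $Q_f$ on $\Theta$ with $\KL{Q_f}{R}\le b$. We let
\begin{align*}
\LO(b)=\inf_{\text{oracles}}\ \sup_{f\in\calF}\ \E_{\theta\sim Q_f}\,\ell(\theta,f).
\end{align*}
\end{Definition}

If $\Theta$ is finite, a uniform reference shows that
\begin{align}\label{eq:finite}
\LO(\log|\Theta|)=\sup_{f\in\calF}\min_{\theta\in\Theta}\ell(\theta,f).
\end{align}
This is the level of privacy that the family can guarantee with unlimited training data. For a network with weights of fixed precision, $\log|\Theta|$ is at most proportional to the number of weights.

\begin{Lemma}\label{lem:easy}
For every $n$, we have $\LO(n\log2)\le\LL(n)$.
\end{Lemma}
\begin{IEEEproof}
Given a learner, let $Q_f$ be the law of $\hat\theta$ under the binary secret with regression function $f$. Let $R$ be its law when the labels are fair signs independent of the data. The likelihood ratio of the two training sets is $\prod_{i\le n}(1+S_if(X_i))\le2^n$. Hence $Q_f\le2^nR$, and $\KL{Q_f}R\le n\log2$.
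\end{IEEEproof}

The same proof applies to a designer who adaptively chooses the $n$ points at which a binary secret is labeled.

\begin{Example}\label{ex:gauss}
Let $X$ and $G$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $0<\rho,\epsilon<1$. Let $\Theta$ be an $\epsilon$-net of the unit sphere with $\log|\Theta|\le d\log(3/\epsilon)$, and let
\begin{align*}
Y=\rho\,(I-\theta\theta^{\mathsf T})X+\sqrt{1-\rho^2}\,G.
\end{align*}
By aligning $\theta$ with the linear Hermite part of $f$, an oracle keeps the leakage at most $\epsilon^2+\rho^4$. A choice that ignores $f$ leaks at least $\frac2\pi\rho^2(1-1/d)$ on average over the signs of random linear forms. Adapting to the secret therefore matters when $\rho$ is small, and it takes $O(d)$ nats for fixed $\epsilon$. In contrast, the $\chi^2$-information between $X$ and $Y$ is $(1-\rho^2)^{-(d-1)}-1$.
\end{Example}

\section{From Oracles to Learners}\label{sect:main}

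Our main result is a converse to Lemma~\ref{lem:easy}.

\begin{Theorem}\label{thm:main}
For every known distribution $P$, every family of admissible sanitizers, every integer $n\ge1$ and every real $b\ge1$,
\begin{align}\label{eq:main}
\LO(n\log2)\le\LL(n)\le\frac\pi2\,\LO(b)+20\Big(\frac bn\Big)^{1/4}.
\end{align}
\end{Theorem}
\begin{IEEEproof}
The first inequality is Lemma~\ref{lem:easy}. The second is proved in Section~\ref{sect:alg}.
\end{IEEEproof}

Suppose that $b\ge1$ nats are necessary and sufficient for an oracle to guarantee leakage $\eta$. Then a learner needs at least $b/\log2$ labels to guarantee $\eta$, and $O(b/\tau^4)$ labels suffice to guarantee $\frac\pi2\eta+\tau$. The theorem also shows that, up to the same losses, choosing which records to label has no minimax advantage over labeling random ones.

The bound in expectation can be turned into a guarantee with high probability, and then into probabilistic IP. Recall that $S$ given $Y$ satisfies $(\epsilon,\delta)$-IP if $p_{S\mid Y}(S\mid Y)/p_S(S)$ lies in $[e^{-\epsilon},e^\epsilon]$ with probability at least $1-\delta$.

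\begin{Corollary}\label{cor:ip}
Suppose that $P$ is known and $3\le|\Theta|<\infty$, and let $\eta$ be the value in \eqref{eq:finite}. For $\tau,\zeta\in(0,1)$, one can learn from $O(\tau^{-6}\log|\Theta|\log(2/\zeta))$ labels a time-sharing of admissible sanitizers with the following property. For every secret, with probability at least $1-\zeta$ its leakage is at most $\frac\pi2\eta+\tau$. On this event, a nonconstant binary secret satisfies $(\epsilon,\delta)$-IP for every $\epsilon>0$ with
\begin{align*}
\delta=\frac{\frac\pi2\eta+\tau}{\Var(S)\,(\cosh\epsilon-1)}.
\end{align*}
\end{Corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, $O(\tau^{-4}\log|\Theta|)$ labels give expected leakage at most $\frac\pi2\eta+\frac\tau2$. Run this learner on $\lceil2\tau^{-2}\log(1/\zeta)\rceil$ independent training sets, and time-share uniformly among the outputs. The leakage is an average of independent variables in $[0,1]$, so Hoeffding's inequality gives the first claim. By \cite[Theorem 1(c)]{WanTay}, a $\chi^2$-divergence of at most $x$ implies $(\epsilon,\delta)$-IP with
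\begin{align*}
\delta=\frac{e^{-\epsilon}x}{(e^{-\epsilon}-1)^2+x}+\frac{e^{\epsilon}x}{(e^{\epsilon}-1)^2+x}\le\frac{x}{\cosh\epsilon-1}.
\end{align*}
The second claim now follows from \eqref{eq:chi}.
\end{IEEEproof}

Theorem~\ref{thm:main} differs from the classical Occam bound in two respects. It has the factor $\pi/2$, and it compares worst cases. Both differences are necessary.

\begin{Theorem}\label{thm:sharp}
For every $C<\pi/2$, there are a distribution $P$ and a finite family with $\LO(\log|\Theta|)>0$ such that the following hold for every $n$.
\begin{enumerate}[(a)]
\item We have $\LL(n)\ge C\,\LO(\log|\Theta|)$. This remains true if the learner is promised a balanced binary secret with $\min_\theta\ell(\theta,f)=0$.
\item For each $\theta$, every estimator of $\ell(\theta,f)$ from $n$ labeled samples has worst-case expected absolute error at least $1/3$.
\end{enumerate}
\end{Theorem}
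\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{Remark}[Several private attributes]
The upper bound in \eqref{eq:main} holds unchanged for $S\in[-1,1]^k$, if the leakage is averaged over the $k$ coordinates for both designers. Indeed, its proof uses only \eqref{eq:op} and a label in $[-1,1]$ with conditional mean $f$. We may therefore apply it to the data $(X,j)$, the label $S_j$ and the operators $A_\theta\oplus\dots\oplus A_\theta$, where $j$ is uniform on $[k]$.
\end{Remark}

\begin{Remark}[Unknown utility]
Let $\Theta$ be finite, and suppose that admissibility means that the expectation of a loss in $[0,1]$ is at most $u$ on some labeled task. Using $O(\tau^{-2}\log(|\Theta|/\zeta))$ further samples, keep the members whose empirical loss is at most $u+\tau$. With probability at least $1-\zeta$, this keeps all members with loss at most $u$ and none with loss above $u+2\tau$. Applying Theorem~\ref{thm:main} to the retained members then controls privacy and utility together.
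\end{Remark}

\section{Data-Driven Sanitizer}\label{sect:alg}

The learner never estimates the leakage. Its uncertainty about $f$ can be split into two parts. The first lies in a few directions of large variance, and it is reduced by a batch of labels. The second is spread thinly over many directions. We show that such a part can be imitated by a random secret against which $b$ nats are of almost no use. Since the oracle protects that secret, there is a good choice of sanitizer that does not depend on the second part.

\subsection{Diffuse Uncertainty}

\begin{Definition}[Moment pair]\label{def:pair}
A moment pair $(\mu,\Sigma)$ consists of $\mu\in L^2$ and an operator $\Sigma=\sum_{i=1}^r z_i\otimes z_i$, where $r<\infty$ and $z_1,\dots,z_r\in L^2$ are orthogonal, such that
\begin{align}\label{eq:diag}
\mu(x)^2+\sum_{i=1}^r z_i(x)^2\le1\quad\text{for $P$-almost every }x.
\end{align}
The pair is $N$-diffuse if $\|z_i\|^2\le1/N$ for all $i$, that is, if $\Sigma\preceq I/N$. We write
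\begin{align*}
\ell(\theta;\mu,\Sigma)=\ip\mu{A_\theta\mu}+\tr(A_\theta\Sigma).
\end{align*}
\end{Definition}

The left side of \eqref{eq:diag} is the diagonal of the kernel of $\mu\otimes\mu+\Sigma$. Hence moment pairs form a convex set in the coordinates $(\mu,\mu\otimes\mu+\Sigma)$, and they satisfy $\|\mu\|^2+\tr\Sigma\le1$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^r$, and put $Z_\xi=\sum_i\xi_iz_i$. The random function $\mu+Z_\xi$ has expected leakage $\ell(\theta;\mu,\Sigma)$, but it is unbounded. The next lemma rounds it to a secret.

\begin{Lemma}\label{lem:round}
Let $(\mu,\Sigma)$ be $N$-diffuse and let $0<\kappa\le1$. There is a map $\xi\mapsto F_\xi$ from $\mathbb R^r$ to $\calF$ that is Lipschitz in the $L^2$ norm with constant $2/(\kappa\sqrt N)$, and that satisfies, for every $\theta$,
\begin{align*}
\E_\xi\,\ell(\theta,F_\xi)\ge\frac2\pi\,\ell(\theta;\mu,\Sigma)-\kappa^2.
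\end{align*}
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

For a distribution $R$ on $\Theta$ and $D\ge1$, let $\calQ(R,D)$ be the set of distributions with density at most $D$ with respect to $R$.

\begin{Lemma}\label{lem:oracle}
Suppose that an oracle with $b>0$ nats and reference $R$ has expected leakage at most $\eta$ for every $f\in\calF$, and let $N\ge b$. There is $D<\infty$, depending only on $b$ and $N$, such that for every $N$-diffuse pair $(\mu,\Sigma)$ some $Q\in\calQ(R,D)$ satisfies
\begin{align*}
\frac2\pi\,\E_{\theta\sim Q}\,\ell(\theta;\mu,\Sigma)\le\eta+10\Big(\frac bN\Big)^{1/3}.
\end{align*}
\end{Lemma}
\begin{IEEEproof}
Put $\kappa=(b/N)^{1/6}$, $\beta=\kappa\sqrt{bN}$ and $D=e^\beta$. The Donsker--Varadhan inequality states that $\E_Q\varphi\le\KL QR+\log\E_Re^\varphi$ for bounded $\varphi$. With $Q=Q_f$ and $\varphi=-\beta\ell(\cdot,f)$, it gives
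\begin{align}\label{eq:dv}
\E_{\theta\sim R}\,e^{-\beta\ell(\theta,f)}\ge e^{-\beta\eta-b}\quad\text{for every }f\in\calF.
\end{align}

Take $F_\xi$ from Lemma~\ref{lem:round}, and let $h(\theta)=\E_\xi\,\ell(\theta,F_\xi)\in[0,1]$. By \eqref{eq:op}, $\ell(\theta,\cdot)$ is $2$-Lipschitz on $\calF$. Hence $\xi\mapsto\ell(\theta,F_\xi)$ is Lipschitz with constant $4/(\kappa\sqrt N)$. A $c$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\E e^{\varphi-\E\varphi}\le e^{c^2/2}$ \cite[Theorem 5.5]{BLM}. Therefore,
\begin{align*}
\E_\xi\,e^{-\beta\ell(\theta,F_\xi)}\le\exp\Big(-\beta h(\theta)+\frac{8\beta^2}{\kappa^2N}\Big).
\end{align*}
Substituting $f=F_\xi$ in \eqref{eq:dv} and averaging over $\xi$, we obtain
\begin{align}\label{eq:free}
-\frac1\beta\log\E_R\,e^{-\beta h}\le\eta+\frac b\beta+\frac{8\beta}{\kappa^2N}=\eta+9\Big(\frac bN\Big)^{1/3}.
\end{align}
Let $Q$ have density $e^{-\beta h}/\E_Re^{-\beta h}$, which is at most $D$. Since
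\begin{align*}
0\le\KL QR=-\beta\,\E_Qh-\log\E_Re^{-\beta h},
\end{align*}
the mean $\E_Qh$ is at most the left side of \eqref{eq:free}. The claim follows from Lemma~\ref{lem:round}, because $\kappa^2=(b/N)^{1/3}$.
\end{IEEEproof}

\subsection{The Learning Algorithm}

The learner keeps a predictor $g\in L^2$ of $f$ and processes the labels in batches of size $N$. In each round it chooses a distribution $Q$ on $\Theta$, a function $a\in L^2$, and a Hilbert--Schmidt operator $B$ on $L^2$ with kernel $B(x,x')$. The next batch then gives the new predictor
\begin{align}\label{eq:update}
g'=a+\frac1N\sum_{i=1}^NS_i\,B(\cdot,X_i).
\end{align}
Each summand has mean $Bf$, and its expected squared norm is at most $\|B\|_{\HS}^2$ because $|S_i|\le1$. Thus
\begin{align}\label{eq:risk}
\E\|g'-f\|^2\le\|a+Bf-f\|^2+\frac{\|B\|_{\HS}^2}N.
\end{align}
The following objective is the leakage of $Q$ minus the progress guaranteed by \eqref{eq:risk}:
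\begin{align}\label{eq:J}
J_g(Q,a,B;f)=\E_{\theta\sim Q}\,\ell(\theta,f)+\|a+Bf-f\|^2+\frac{\|B\|_{\HS}^2}N-\|g-f\|^2.
\end{align}

\begin{Lemma}\label{lem:step}
Suppose that for every $N$-diffuse pair $(\mu,\Sigma)$ some $Q\in\calQ(R,D)$ satisfies $\E_{\theta\sim Q}\,\ell(\theta;\mu,\Sigma)\le\lambda$. Then for every $g\in L^2$ there is a triple $(Q,a,B)$ such that
\begin{align}\label{eq:step}
J_g(Q,a,B;f)\le\lambda\quad\text{for every }f\in\calF.
\end{align}
\end{Lemma}
\begin{IEEEproof}
Consider the following game. The first player chooses $Q\in\calQ(R,D)$, $a$ with $\|a\|\le1$, and $B$ with $\|B\|_{\HS}^2\le N$. The second player chooses a moment pair, which need not be diffuse. The first player pays $\E_\xi J_g(Q,a,B;\mu+Z_\xi)$.

Identify $Q$ with its density in $L^2(R)$. The first player's strategies then form a closed, bounded and convex subset of a Hilbert space, which is weakly compact. The payment is convex and norm continuous in $(Q,a,B)$, and hence weakly lower semicontinuous. Since $J_g$ is quadratic in $f$, the payment is affine in $(\mu,\mu\otimes\mu+\Sigma)$. Fan's minimax theorem \cite{Fan} states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set and concave on a second convex set. It is therefore enough to answer each moment pair with a payment of at most $\lambda$. Inequality \eqref{eq:step} then follows by considering the pairs $(f,0)$.

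Fix $(\mu,\Sigma)$, and call $z_i$ \emph{large} if $\|z_i\|^2>1/N$. There are at most $N$ large vectors, since $\tr\Sigma\le1$. Let $B$ be the orthogonal projection onto their span, and let $a=\mu-B\mu$. Let $\Sigma'$ be obtained from $\Sigma$ by scaling each large vector down to norm $1/\sqrt N$. Then $(\mu,\Sigma')$ is an $N$-diffuse moment pair, and we take the corresponding $Q$ from the hypothesis. Because $\Sigma'\preceq\Sigma$ and $A_\theta\preceq I$, we have, for $f=\mu+Z_\xi$,
\begin{align*}
\E_\xi\E_{\theta\sim Q}\,\ell(\theta,f)&\le\lambda+\tr\Sigma-\tr\Sigma',\\
\E_\xi\|a+Bf-f\|^2+\frac{\|B\|_{\HS}^2}N&=\sum_i\min\Big\{\|z_i\|^2,\frac1N\Big\}=\tr\Sigma',\\
-\E_\xi\|g-f\|^2&\le-\tr\Sigma.
\end{align*}
Adding the three lines shows that the payment is at most $\lambda$.
\end{IEEEproof}

Inequality \eqref{eq:step} says that whenever $Q$ leaks more than $\lambda$, the predictor improves in expectation by at least the excess. The total improvement is at most $1$, which leads to Algorithm~\ref{alg}.

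\begin{algorithm}[!htb]
\caption{Learning a sanitizer from $T$ batches of $N$ labels}\label{alg}
\begin{algorithmic}[1]
\STATE Set $g_1=0$.
\FOR{$j=1,\dots,T$}
\STATE Choose $(Q_j,a_j,B_j)$ satisfying \eqref{eq:step} for $g=g_j$.
\STATE Compute $g_{j+1}$ from the $j$th batch by \eqref{eq:update}.
\ENDFOR
\STATE Output $\hat\theta$ drawn from $\frac1T\sum_{j=1}^TQ_j$.
\end{algorithmic}
\end{algorithm}

\begin{Proposition}\label{prop:alg}
Under the hypothesis of Lemma~\ref{lem:step}, for integers $n\ge N\ge1$ we have $\LL(n)\le\lambda+2N/n$.
\end{Proposition}
\begin{IEEEproof}
Run Algorithm~\ref{alg} with $T=\lfloor n/N\rfloor\ge n/(2N)$. The $j$th batch is independent of $g_j$. Hence \eqref{eq:risk} and \eqref{eq:step} give
\begin{align*}
\E\big[\E_{\theta\sim Q_j}\ell(\theta,f)\big]\le\lambda+\E\|g_j-f\|^2-\E\|g_{j+1}-f\|^2.
\end{align*}
Averaging over $j$, we get $\E\,\ell(\hat\theta,f)\le\lambda+\|f\|^2/T\le\lambda+2N/n$.

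It remains to make the choice in line 3 measurable. Fix a triple for each point of a countable dense subset of $L^2$. The objective $J_g$ is continuous in $g$, uniformly over triples and over $f\in\calF$. So for any $\epsilon>0$ and any $g$, one of these triples satisfies \eqref{eq:step} with $\lambda+\epsilon$ in place of $\lambda$, and we use the first that does. Letting $\epsilon\to0$ proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Leakage is at most $1$, so we may assume $b\le n$. Let $N=\lceil b^{1/4}n^{3/4}\rceil$. Then $b\le N\le n$ and $N\le2b^{1/4}n^{3/4}$. For every $\eta>\LO(b)$, Lemma~\ref{lem:oracle} and Proposition~\ref{prop:alg} give
\begin{align*}
\LL(n)\le\frac\pi2\eta+5\pi\Big(\frac bN\Big)^{1/3}+\frac{2N}n\le\frac\pi2\eta+(5\pi+4)\Big(\frac bn\Big)^{1/4}.
\end{align*}
Since $5\pi+4<20$, the theorem follows.
\end{IEEEproof}

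When $\Theta$ is finite, the first player in Lemma~\ref{lem:step} may range over all distributions on $\Theta$, so the learner needs no description of the oracle. If $\calX$ is also finite, each round is a convex program whose inner maximization is a semidefinite program. The argument also gives bounds on the trade-off in terms of the operators $A_\theta$ alone.

\begin{Corollary}\label{cor:formula}
Suppose that $P$ is known and $\Theta$ is finite. Let $\Lambda(N)$ be the supremum of $\min_\theta\ell(\theta;\mu,\Sigma)$ over all $N$-diffuse pairs. For positive integers $N\le n\le N'$,
\begin{align*}
\frac2\pi\,\Lambda(N')-10\Big(\frac n{N'}\Big)^{1/3}\le\LL(n)\le\Lambda(N)+\frac{2N}n.
\end{align*}
\end{Corollary}
\begin{IEEEproof}
Lemma~\ref{lem:easy} gives $\LO(n)\le\LL(n)$, so the lower bound follows from Lemma~\ref{lem:oracle} with $b=n$. The upper bound is Proposition~\ref{prop:alg} with $R$ uniform and $D=|\Theta|$.
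\end{IEEEproof}

\section{Unknown Data Distribution}\label{sect:pool}

We now suppose that the learner knows the channels $K_\theta$ but not $P$. It receives $m$ independent samples of $X$, of which $n$ come with labels. Let
\begin{align*}
M=1+\max_{\theta\in\Theta}\chi^2(p_{X,Y}\,\|\,p_Xp_Y),
\end{align*}
where $Y$ is the output of $K_\theta$ for $X\sim P$. A quantity of this kind bounds the number of \emph{labeled} samples in \cite{GitRan}. In the next theorem it affects only the number of unlabeled ones.

\begin{Theorem}\label{thm:pool}
Let $3\le|\Theta|<\infty$, $b=\log|\Theta|$ and $1\le n\le m$. There is a learner, not depending on $P$, such that for every $P$ with $M<\infty$ and every secret,
\begin{align*}
\E\,\ell(\hat\theta,f)\le\frac\pi2\,\LO(b)+20\Big(\frac bn\Big)^{1/4}+C\sqrt{\frac{b+M}m}.
\end{align*}
Here $\LO(b)$ is the value \eqref{eq:finite} under $P$, and $C$ is an absolute constant.
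\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:pool}.
\end{IEEEproof}

The unlabeled data are needed, and in the amount stated.

\begin{Theorem}\label{thm:poollower}
Let $r\ge2$ and $H\ge1$ be integers, and let $k=r^2$. There is a family of $k$ sanitizers with the following property. For every learner that does not know $P$ and uses $m\le H/(2k)$ samples, of which $n$ are labeled, there are a distribution $P$ and a balanced binary secret such that $M=2H$, $\LO(\log k)\le1/r$, and
\begin{align*}
\E\,\ell(\hat\theta,f)\ge1-\frac1r-2\Big(\frac{mk}H\Big)^2-\frac{2n^2k}H.
\end{align*}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:poollower}.
\end{IEEEproof}

Thus, for a large fixed $r$, a learner with $o(M)$ samples and $o(\sqrt M)$ labels reveals almost everything, although the oracle reveals almost nothing.

\section{Conclusion}\label{sect:conclusion}

We have compared a designer who learns a sanitizer from $n$ labels with one who knows the secret and makes a choice of $b$ nats. For bounded secrets, mean square leakage and any known data distribution, their worst-case leakages agree up to the optimal factor $\pi/2$, a small additive error, and a constant factor between $n$ and $b$ that depends only on this error. Protection against every attack can therefore be learned from a number of labels proportional to the description length of the sanitizer. For finite families, the much larger cost associated with estimating leakage can be moved to unlabeled data. The optimal exponent in the additive term and the sharp constants for other $f$-divergences remain open, as does an efficient implementation for large families.

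\appendices

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $X=(X_{ij})_{i\in[k],\,j\ge1}$ be an array of independent fair signs, and let $\Theta=[k]$. Fix $\rho\in(0,1)$ with $\rho^2\ge2/3$. The sanitizer $i$ releases the $i$th row, with each entry flipped independently with probability $(1-\rho)/2$. We call its output $Y_i$.

\emph{The learner.} The secret $S=X_{ij}$ is balanced. Its leakage is $\rho^2$ under sanitizer $i$ and $0$ under every other sanitizer. Fix $i$, and draw $j$ uniformly from $[H]$. Let $\nu_{i,H}$ be the resulting law of the $n$ labeled samples, and let $\nu_0$ be their law when $S$ is a fair sign independent of $X$. The density of $\nu_{i,H}$ with respect to $\nu_0$ is
\begin{align*}
\frac{2^n}H\,\big|\{j\in[H]:\ \text{entry $(i,j)$ equals the label in all $n$ samples}\}\big|.
\end{align*}
Under $\nu_0$, the count is binomial with parameters $H$ and $2^{-n}$. The density thus has mean $1$ and variance at most $2^n/H$, and $\nu_{i,H}\to\nu_0$ in total variation as $H\to\infty$.

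Any learner outputs some index $i$ with probability at least $1/k$ under $\nu_0$. Letting $H\to\infty$ for this $i$ shows that its worst-case expected leakage over the secrets $X_{ij}$ is at least $\rho^2/k$. Likewise, the leakage of sanitizer $i$ is $0$ under $\nu_0$ and $\rho^2$ for every secret in the mixture $\nu_{i,H}$. So any estimator of it has worst-case expected error at least $\rho^2/2\ge1/3$. This proves (b).

\emph{The oracle.} Let $f\in\calF$, and suppose that $\eta=\min_i\ell(i,f)>0$. Put
\begin{align*}
\psi_i(Y_i)=\frac{\E[f(X)\mid Y_i]-\E f}{\sqrt{\ell(i,f)}},\qquad u_i=\E[\psi_i(Y_i)\mid X].
\end{align*}
The function $u_i$ depends only on row $i$, so $u_1,\dots,u_k$ are independent. They are centered, and $\ip f{u_i}=\sqrt{\ell(i,f)}$. Since $|f|\le1$,
\begin{align}\label{eq:clt}
\sqrt{k\eta}\le\E\Big|\frac1{\sqrt k}\sum_{i=1}^ku_i\Big|.
\end{align}
The hypercontractive inequality \cite[Chapter 9]{ODo} states that the noise operator with correlation $\rho$ on independent fair signs is a contraction from $L^2$ to $L^q$, where $q=1+\rho^{-2}>2$. It extends to infinitely many signs by martingale convergence. Hence $\E|u_i|^q\le1$, and in particular $\E u_i^2\le1$.

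Let $k\to\infty$, with any choice of $f$ for each $k$. Along a subsequence on which the variance of the normalized sum in \eqref{eq:clt} tends to some $\sigma^2\le1$, Lyapunov's central limit theorem shows that this sum converges in law to a centered Gaussian with variance $\sigma^2$. As the second moments are bounded, the right side of \eqref{eq:clt} tends to $\sigma\sqrt{2/\pi}$. By \eqref{eq:finite}, we conclude that
\begin{align*}
\limsup_{k\to\infty}\ k\,\LO(\log k)\le\frac2\pi.
\end{align*}
The function $f=\frac1k\sum_iX_{i1}$ shows that $\LO(\log k)>0$. Part (a) follows by choosing $\rho$ with $\pi\rho^2/2>C$ and then taking $k$ large.

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Let $c=\sqrt{2/\pi}$ and $v=\sum_iz_i^2$. We omit the argument $x$ where possible. Define $t=t(x)$ by
\begin{align*}
\int_0^te^{-u^2/2}\,du=\mu.
\end{align*}
Since $|\mu|\le1<\int_0^{1.3}e^{-u^2/2}\,du$, a solution exists and $|t|<1.3$. Consequently, $ce^{t^2/2}<2$. We claim that
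\begin{align}\label{eq:key}
1-\mu^2\le e^{-t^2}.
\end{align}
Viewed as a function of $t$, the sum $\mu^2+e^{-t^2}$ is even and equals $1$ at $t=0$. Its derivative is $2e^{-t^2/2}(\mu-te^{-t^2/2})$, which is nonnegative for $t\ge0$ because the integrand defining $\mu$ is decreasing. This proves \eqref{eq:key}.

Put
\begin{align*}
\alpha=\sqrt{1-\kappa^2},\qquad w=\alpha e^{t^2/2},\qquad s=\sqrt{1-w^2v}.
\end{align*}
By \eqref{eq:diag} and \eqref{eq:key}, we have $v\le e^{-t^2}$, so that $s\ge\kappa$. Define
\begin{align*}
F_\xi=2\Phi\Big(\frac{t+wZ_\xi}s\Big)-1\in\calF.
\end{align*}
The derivative of this expression with respect to $Z_\xi(x)$ is at most $cw/s\le2/\kappa$. Since the $z_i$ are orthogonal with $\|z_i\|^2\le1/N$, we also have $\|Z_\xi-Z_{\xi'}\|\le|\xi-\xi'|/\sqrt N$. Together these give the Lipschitz bound.

Fix $x$, and let $G$ be a standard Gaussian variable independent of $\xi$. Then $W=wZ_\xi+sG$ is standard Gaussian, and $F_\xi=\E[\sgn(t+W)\mid\xi]$. Moreover, $\E[\xi_i\mid W]=wz_iW$. Therefore,
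\begin{align*}
\E_\xi F_\xi&=2\Phi(t)-1=c\mu,\\
\E_\xi[\xi_iF_\xi]&=wz_i\,\E[W\sgn(t+W)]=wz_i\cdot ce^{-t^2/2}=\alpha cz_i.
\end{align*}
The variables $1,\xi_1,\dots,\xi_r$ are orthonormal. Bessel's inequality for the $L^2$-valued variable $A_\theta^{1/2}F_\xi$ now gives
\begin{align*}
\E_\xi\,\ell(\theta,F_\xi)\ge c^2\ip\mu{A_\theta\mu}+\alpha^2c^2\sum_i\ip{z_i}{A_\theta z_i}\ge\frac2\pi\,\ell(\theta;\mu,\Sigma)-\kappa^2,
\end{align*}
where the last step uses $\tr(A_\theta\Sigma)\le1$.

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

\emph{The learner.} Draw $n$ independent uniform indices from $[m]$. Arrange the samples in a pool $X_1,\dots,X_m$ so that each drawn position holds a labeled sample. Let $S_1,\dots,S_m$ be the labels, whether observed or not. The pairs $(S_i,X_i)$ are independent copies of $(S,X)$, and they are independent of the drawn indices.

Given the pool, consider the problem in which the data point is a uniform index $i\in[m]$, the sanitizers are $K_\theta(\cdot\mid X_i)$, and the private variable is $S_i$. We mark quantities of this problem with a hat. Its data distribution and sanitizers are known, and the drawn indices supply $n$ independent labeled samples. Theorem~\ref{thm:main} therefore gives a learner with
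\begin{align}\label{eq:pool}
\E\big[\hat\ell(\hat\theta,(S_i)_{i\le m})\ \big|\ (S_i,X_i)_{i\le m}\big]\le\frac\pi2\,\hat{\LL}^\star(b)+20\Big(\frac bn\Big)^{1/4}.
\end{align}
This learner can be chosen measurably in the pool. Indeed, it depends on the pool only through finitely many $m\times m$ matrices $\hat A_\theta$, which may be rounded to a countable set within the slack $5\pi+4<20$.

\emph{Comparing leakages.} Write $K_\theta\psi(x)=\int\psi(y)\,K_\theta(dy\mid x)$. For $f\in\calF$,
\begin{align}\label{eq:var}
\ell(\theta,f)=\sup_{|\psi|\le1}\big\{2\,\E[f\,K_\theta\psi]-\E[K_\theta(\psi^2)]\big\}-(\E f)^2,
\end{align}
and the same formula holds on the pool. Let $\calU$ be the convex hull of the functions $K_\theta\psi$ with $\theta\in\Theta$ and $|\psi|\le1$. This set is symmetric and contains the constant $1$. Let
\begin{align*}
\gamma=\sup_{u\in\calU}\max\Big\{\big|(\hat\E-\E)[u(X)]\big|,\ \big|(\hat\E-\E)[Su(X)]\big|,\ \big|(\hat\E-\E)[\,|u(X)|\,]\big|\Big\}.
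\end{align*}
Say that $f'\in\calF$ \emph{matches} $s\in[-1,1]^m$ if $|\hat\E[su]-\E[f'u]|\le\gamma$ for all $u\in\calU$. In that case, \eqref{eq:var} gives
\begin{align}\label{eq:match}
|\hat\ell(\theta,s)-\ell(\theta,f')|\le5\gamma\quad\text{for every }\theta.
\end{align}
The true regression function matches $(S_i)_{i\le m}$ by the definition of $\gamma$. Moreover, every $s\in[-1,1]^m$ is matched by some $f'\in\calF$. Indeed, $\calF$ is convex and weakly compact, so the minimax theorem gives
\begin{align*}
\min_{f'\in\calF}\sup_{u\in\calU}\big(\hat\E[su]-\E[f'u]\big)=\sup_{u\in\calU}\big(\hat\E[su]-\E|u|\big)\le\sup_{u\in\calU}\big(\hat\E|u|-\E|u|\big)\le\gamma,
\end{align*}
and $\calU$ is symmetric. By \eqref{eq:finite} and \eqref{eq:match}, it follows that $\hat{\LL}^\star(b)\le\LO(b)+5\gamma$. Combining this with \eqref{eq:pool} and \eqref{eq:match}, we get
\begin{align*}
\E\,\ell(\hat\theta,f)\le\frac\pi2\,\LO(b)+20\Big(\frac bn\Big)^{1/4}+13\,\E\gamma.
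\end{align*}

\emph{Bounding $\gamma$.} Let $\sigma_1,\dots,\sigma_m$ be independent fair signs, and put
\begin{align*}
W_\theta=\sup_{|\psi|\le1}\Big|\frac1m\sum_{i=1}^m\sigma_iK_\theta\psi(X_i)\Big|.
\end{align*}
By symmetrization, each of the three expected uniform deviations in $\gamma$ is at most twice the corresponding Rademacher average. By the contraction principle, applying the $1$-Lipschitz maps $u\mapsto S_iu$ or $u\mapsto|u|$ at most doubles such an average \cite[Chapter 11]{BLM}. Passing to a convex hull does not change it. Hence $\E\gamma\le10\,\E\max_\theta W_\theta$.

Let $k_\theta(x,\cdot)$ be the density of $K_\theta(\cdot\mid x)$ with respect to $p_Y$. It exists for almost every $x$ because $M<\infty$. Then $W_\theta$ is the $L^1(p_Y)$ norm of $\frac1m\sum_i\sigma_ik_\theta(X_i,\cdot)$, whose expected squared $L^2(p_Y)$ norm is at most $M/m$. Thus $\E W_\theta\le\sqrt{M/m}$. Changing one pair $(\sigma_i,X_i)$ changes $W_\theta$ by at most $2/m$. By the bounded differences inequality, $W_\theta-\E W_\theta$ is sub-Gaussian with variance factor $1/m$. Therefore,
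\begin{align*}
\E\max_\theta W_\theta\le\sqrt{\frac Mm}+\sqrt{\frac{2b}m},
\end{align*}
which proves the theorem.

\section{Proof of Theorem~\ref{thm:poollower}}\label{app:poollower}

Let $\calX=([H]\times\{-1,1\})^k$, and let sanitizer $i$ release the coordinate $X_i$. Choose a set $U\subset[k]$ of size $k-r$ and masks $\sigma_i:[H]\to\{-1,1\}$ for $i\in[k]$, all uniformly and independently. Given these, generate $(S,X)$ as follows. Let $S$ be a fair sign. Let $S_i=S$ for $i\in U$, and let $S_i$ be an independent fair sign for $i\notin U$. With $V_1,\dots,V_k$ independent and uniform on $[H]$, set
\begin{align*}
X_i=\big(V_i,\ S_i\,\sigma_i(V_i)\big).
\end{align*}
Each $X_i$ is uniform on $2H$ points, so $M=2H$. The $r$ coordinates outside $U$ are independent. Hence every $f'\in\calF$ satisfies $\sum_{i\notin U}\ell(i,f')\le\Var(f')\le1$, which gives $\LO(\log k)\le1/r$. On the other hand, $X_i$ determines $S$ when $i\in U$, so the leakage on $S$ is $1$ whenever $\hat\theta\in U$.

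Index the samples by $a\in[m]$. Form a bipartite graph that joins sample $a$ to the $k$ nodes $(i,V_i^{(a)})$, $i\in[k]$. This graph is independent of $U$ and of all the signs. The learner observes the graph, the labels, and the sign $S_i^{(a)}\sigma_i(V_i^{(a)})$ on each edge. Call the graph \emph{good} if it is a forest in which no component contains two labeled samples.

Suppose that the graph is good, and fix $U$. Root each component at a sample, using the labeled one if there is one. Reveal the labels first, and then the edge signs in order of distance from the roots. Each edge sign has a factor that has not appeared before: $\sigma_i(v)$ if the edge leads to the node $(i,v)$, and $S_i^{(a)}$ if it leads to the sample $a$. So the observed signs are independent and fair, whatever $U$ is. Given a good graph, $\hat\theta$ is therefore independent of $U$, and it lies in $U$ with probability $1-1/r$.

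It remains to bound the probability that the graph is not good. Put $x=mk/H\le1/2$. A cycle through $j\ge2$ samples is specified by these samples and $j$ coordinates, and it requires $j$ equalities of the form $V_i^{(a)}=V_i^{(a')}$. Consecutive coordinates are distinct, because a sample has only one neighbor in each coordinate. The equalities thus involve disjoint pairs of variables, and they hold together with probability $H^{-j}$. So a cycle exists with probability at most $\sum_{j\ge2}x^j\le2x^2$. In the same way, a path joins two labeled samples with probability at most
\begin{align*}
n^2\sum_{j\ge1}m^{j-1}\Big(\frac kH\Big)^j\le\frac{2n^2k}H.
\end{align*}
The claimed bound therefore holds on average over $U$ and the masks, and hence for some choice of them.

\end{document}
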